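# Relative Completeness of Full LTL(EB) up to Refinement, with Sharp Ordinal Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liveness proofs in Event-B rest on first-order proof obligations and variants. Ferrarotti et al. gave a completeness theorem of this kind for a fragment of the temporal logic LTL(EB) on sufficiently refined, tail-homogeneous machines. This article treats the whole logic and all machines over the hereditarily finite sets, relative to first-order truth in that structure. Four rules with variants in $\mathbb N$ derive every valid formula on a trace-preserving refinement, which is computed from the machine and the formula. Without refinement they derive every valid formula whose ordinal *height* on the machine is below $\omega^2$, even in the branching-time extension CTL\*(EB). Refinement lowers the height of a valid LTL(EB) formula to at most $\omega\cdot2$. Both ordinals are optimal. We also determine the LTL schemata that have a complete effective calculus with first-order obligations alone. They are the safety properties for arbitrary machines, and the recurrence properties for finitely branching ones.

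## 1 Introduction

In Event-B [2] the correctness of a machine is reduced to proof obligations about single states and single steps. Liveness conditions speak about entire traces. They are brought into this format by *variants*, i.e. terms whose values cannot decrease forever. Hoang and Abrial [14] gave sound rules of this kind for existence, progress and persistence conditions. The question is how much of temporal logic can be reached by such means.

Ferrarotti, Rivière, Schewe, Singh and Aït Ameur [10] studied this question for LTL(EB), linear time temporal logic with first-order state formulae over the hereditarily finite sets. Their main theorem asserts completeness under three restrictions. The formula must lie in a fragment $\square$LTL. The machine must be *tail-homogeneous*, so that its traces agree on which of the relevant state formulae recur. It must also be *sufficiently refined*, so that the required variants exist. Schewe et al. [23] later removed tail-homogeneity for TREBL, a fragment of an extended Event-B logic that can also refer to single traces. Their theorem again concerns sufficiently refined machines, with variants in well-founded sets.

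Outside Event-B, relatively complete methods are known for all of LTL [20, 24] and CTL\* [11, 16]. They use rankings into arbitrary well-founded domains and assertions strong enough to describe them. Under countable non-determinism, termination already requires all recursive ordinals [6]. Lotan et al. [18] recently reduced first-order LTL to termination, which also leaves a well-founded ranking to be supplied. Completeness relative to first-order truth alone, in the sense of Cook [8] and Harel [12], is known in special cases such as liveness of while programs [4]. It cannot hold in general, since fair termination is $\Pi^1_1$-complete [13].

Here we determine what first-order obligations and variants in $\mathbb N$ achieve, with and without refinement. Completeness is always relative to the true first-order sentences about hereditarily finite sets. We give a sound system $\mathfrak R$ of four rules, attach an ordinal *height* to each machine and formula, and prove the following.

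1. Every LTL(EB) formula valid for a machine is derivable on a refinement with the same traces (Theorem 9). There is no restriction on the formula or on the non-determinism. The refinement is computable and has height at most $\omega\cdot2$.
2. No refinement is needed if the height is below $\omega^2$, and this holds for all of CTL\*(EB) (Theorem 6). In particular $\mathfrak R$ is complete for CTL(EB) on finitely branching machines. A complete fragment of CTL(EB) was asked for in [10].
3. No sound effective calculus with first-order obligations is complete at height $\omega^2$ (Theorem 13). If such a calculus is complete for an LTL schema on all machines, or on all finitely branching machines, then so is $\mathfrak R$. These schemata are exactly the safety and the recurrence properties, respectively (Theorem 14).
4. The bound $\omega\cdot2$ cannot be lowered, even for persistence (Theorem 15). It follows that the variants for divergence promised by [10, Lemma 4] do not always exist. None of our proofs relies on a result of [10].

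As in [10], preservation of traces by a refinement is a semantic condition. By item 3 it cannot in general be replaced by first-order obligations.

Several ingredients are borrowed. Rules that attach invariants and rankings to an automaton come from [3, 24], and the inside-out treatment of path quantifiers from [16]. The counters in our refinement are prophecy variables [1], related to explicit schedulers [5] and progress measures [15]. The link between small ranks and arithmetical definability, used in Lemmata 1 and 11, is familiar from computable structure theory [7]. To our knowledge, the reduction of all heights to $\omega\cdot2$ by a trace-preserving refinement, its optimality, and the exact completeness boundaries in items 2 and 3 are new.

**Organisation of the Paper.** Section 2 introduces the logics and the height. Section 3 presents the rules and proves soundness and completeness. Section 4 contains the matching lower bounds, and Section 5 discusses the scope of the results.

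## 2 The Logics LTL(EB) and CTL\*(EB)

### 2.1 Event-B

As in [10], all values lie in the set HF of hereditarily finite sets over a fixed finite set of atoms. We assume that each atom has a name. The *context* is HF with membership and the usual set operators. The words *true* and *definable* refer to first-order logic over the context, and $\models\vartheta$ means that the universal closure of $\vartheta$ is true.

Natural numbers and finite sequences are values. Hence every computably enumerable relation is definable. For a definable graph, so is the relation "there is a path of length $k$ from $x$ to $y$". We fix an effective enumeration $o_0,o_1,\dots$ of HF, under which the definable relations are the arithmetical ones. The word *least*, applied to values or tuples, refers to this enumeration. Only in Corollary 10 do we add further relations to the context. This does not affect the proofs in Sections 2 and 3.

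A *machine* $M$ has state variables $\bar v$, a first-order formula $\mathit{init}(\bar v)$ and finitely many events. Event $e_i$ has a first-order guard $G_i(\bar x,\bar v)$ and a first-order before-after predicate $P_i(\bar x,\bar v,\bar v')$. The successor relation is defined by
$$\mathit{step}(\bar v,\bar v')\;\equiv\;\bigvee_i\exists\bar x\,\big(G_i(\bar x,\bar v)\wedge P_i(\bar x,\bar v,\bar v')\big).$$
Following [10], we include an event *ext* that repeats a state if no other event yields a successor. So every state has a successor.

A *path* is an infinite sequence of successive states, and a *trace* is a path that starts in an initial state. A *state formula* is a first-order formula with free variables among $\bar v$. The reachable states are defined by a state formula $\mathit{reach}$. A *variant* is a definable function from states to $\mathbb N$. In Event-B notation it is a term $\min\{k\in\mathbb N\mid\alpha(k,\bar v)\}$. A prime on a formula or variant means that $\bar v$ is replaced by $\bar v'$.

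We call $M$ *deterministic* if every reachable state has exactly one successor, and *finitely branching* if every reachable state has finitely many. In both cases there may be infinitely many initial states.

A machine $M'$ is a *conservative refinement* of $M$ if its variables include $\bar v$ and the projections of its traces to $\bar v$ are exactly the traces of $M$.

### 2.2 Temporal Logic

The formulae of CTL\*(EB) are given by
$$\varphi::=\alpha\mid\neg\varphi\mid\varphi\wedge\varphi\mid\bigcirc\varphi\mid\varphi\,\mathcal U\,\varphi\mid\mathbf A\varphi,$$
where $\alpha$ ranges over state formulae. They are interpreted on the paths of a machine. A state formula is evaluated in the first state, and $\bigcirc$ (next) and $\mathcal U$ (until) have their usual meaning. The formula $\mathbf A\varphi$ holds on a path if $\varphi$ holds on all paths with the same first state. We use the usual abbreviations $\lozenge$ and $\square$, and write $M\models\varphi$ if all traces of $M$ satisfy $\varphi$.

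LTL(EB) consists of the formulae without $\mathbf A$. It is the logic of [10] with $\bigcirc$ added. CTL(EB) is the closure of the state formulae under Boolean operators and the constructors $\mathbf A{\bigcirc}\theta$, $\mathbf A(\theta\,\mathcal U\,\eta)$ and $\mathbf A\neg(\theta\,\mathcal U\,\eta)$.

Every formula can be written as $\chi[\bar\theta]$, where $\chi$ is a propositional LTL formula and each proposition $p$ of $\chi$ is replaced by a formula $\theta_p$ that is a state formula or begins with $\mathbf A$. We call $\chi$ a *skeleton* of the formula. A *letter* is a set of propositions of $\chi$. The letter of a state $S$ is $\{p\mid S\models\theta_p\}$.

From $\chi$ one can compute a complete deterministic parity automaton $D$ that accepts exactly the models of $\chi$ [21, 25]. We write $d_0$ for its initial state, $\delta$ for its transition function and $\pi(d)$ for the priority of a state $d$. A word is accepted iff the least priority occurring infinitely often is even.

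We need two classes of the hierarchy in [19]. The formula $\chi$ is a *recurrence property* if $D$ can be chosen with priorities in $\{0,1\}$, i.e. as a deterministic Büchi automaton. It is a *safety property* if every word violating $\chi$ has a prefix that no model extends. In that case we may give priority 1 to the states from which no word is accepted, and priority 0 to the others. The states of priority 1 are then closed under $\delta$.

We call $\varphi$ a *safety formula* if $\varphi$, and every $\psi$ such that $\mathbf A\psi$ is a subformula of $\varphi$, has a skeleton that is a safety property. *Recurrence formulae* are defined in the same way. They include $\square\lozenge\alpha$ and $\square(\alpha\to\lozenge\beta)$ for state formulae $\alpha,\beta$. They also include all of CTL(EB), because $b$, $\bigcirc b$, $b\,\mathcal U\,b'$ and $\neg(b\,\mathcal U\,b')$ are recurrence properties for Boolean formulae $b,b'$.

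### 2.3 Monitors and Heights

We use Büchi automata $B=(Q,Q_0,\Delta,F,\lambda)$ with $\Delta\subseteq Q\times Q$, in which each state $q$ carries a label $\lambda_q$. A *run* is a $\Delta$-path $q_0,q_1,\dots$ from $Q_0$ such that position $k$ of the input satisfies $\lambda_{q_k}$. It is *accepting* if it visits $F$ infinitely often.

Let $\psi=\chi[\bar\theta]$. Take such an automaton whose labels are Boolean combinations of the propositions of $\chi$ and which accepts exactly the words violating $\chi$. Substituting $\bar\theta$ in its labels gives a *monitor* for $\psi$. Thus a path violates $\psi$ iff the monitor has an accepting run on it.

For a monitor $B$ and a state formula $\xi$ we define a graph $G(M,\xi,B)$.

- Its *start nodes* are the pairs $(S,q)$ with $q\in Q_0$ and $S\models\xi\wedge\lambda_q$.
- There is an edge from $(S,q)$ to $(S',r)$ if $S'$ is a successor of $S$, $(q,r)\in\Delta$ and $S'\models\lambda_r$.
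- Its nodes are the pairs reachable from start nodes. A node $(S,q)$ is *accepting* if $q\in F$.

Write $x\Rightarrow y$ if there is a non-empty finite path from $x$ to $y$ whose last edge leaves an accepting node. A node $x$ is *ranked* if no infinite $\Rightarrow$-chain starts in $x$. Equivalently, no path from $x$ visits accepting nodes infinitely often. The *rank* of a ranked node is the ordinal
$$\rho(x)=\sup\{\rho(y)+1\mid x\Rightarrow y\}.$$

Call an ordinal-valued function on a successor-closed set of nodes a *measure* if it does not increase along edges and decreases along every edge leaving an accepting node. By definition, $\rho$ is a measure on the ranked nodes. Conversely, every measure $h$ decreases along $\Rightarrow$. So all nodes in its domain are ranked, and $\rho\le h$ holds there by induction.

The *height* of the graph is the supremum of the ranks of its ranked nodes, with $\sup\emptyset=0$. Let $\mathrm{ht}(M,\xi,\psi)$ be the minimal height of $G(M,\xi,B)$ over all monitors $B$ for $\psi$. The *height of $\varphi$ on $M$* is
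$$\mathrm{ht}(M,\varphi)=\max\Big(\{\mathrm{ht}(M,\mathit{init},\varphi)\}\cup\{\mathrm{ht}(M,\mathit{reach},\psi)\mid\mathbf A\psi\text{ is a subformula of }\varphi\}\Big).$$
This definition does not assume that any variant exists. The next lemma shows that ranks below $\omega^2$ provide variants automatically.

**Lemma 1.** *Let the labels of $B$ be state formulae. For each $i\in\mathbb N$ the set $W_i$ of ranked nodes of $G(M,\xi,B)$ with rank below $\omega\cdot i$ is definable. So is the relation $\rho(x)=\omega\cdot i+k$ between nodes $x$ and numbers $k$.*

*Proof.* The graph and the relation $\Rightarrow$ are definable. Give unranked nodes the rank $\infty$, above all ordinals. For every ordinal $\gamma$ we have $\rho(x)\ge\gamma+1$ iff $x\Rightarrow y$ for some $y$ with $\rho(y)\ge\gamma$. By induction on $k$, it follows that $\rho(x)\ge\omega\cdot i+k$ iff a $\Rightarrow$-chain of $k$ steps leads from $x$ to a node outside $W_i$.

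If $W_i$ is definable, this condition is definable in $x$ and $k$. Then so are $\rho(x)=\omega\cdot i+k$ and $W_{i+1}=\{x\mid\exists k\ \rho(x)<\omega\cdot i+k\}$. Since $W_0=\emptyset$, the claim follows by induction on $i$. ∎

A parity automaton $D$ for a skeleton of $\psi$ yields a *standard monitor* $B_D$ for $\psi$, which guesses the odd priority responsible for a violation.

- Its states are the triples $(d,a,j)$, where $d$ is a state of $D$, $a$ is a letter, and $j$ is either $*$ or an odd priority of $D$ with $j\le\pi(d)$.
- The label of $(d,a,j)$ says that the current letter is $a$.
- The state $(d,a,j)$ is initial if $d=d_0$, and accepting if $j=\pi(d)$.
- It has a transition to every state $(\delta(d,a),a',j')$ such that $j=*$ or $j'=j$.

States and nodes with $j\ne *$ are called *committed* to $j$. Accepting nodes are committed, and so are successors of committed nodes. Hence $x\Rightarrow y$ implies that $y$ is committed, which gives the following.

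(C) *If all ranked committed nodes of $G(M,\xi,B_D)$ have rank below $\gamma$, then this graph has height at most $\gamma$.*

**Lemma 2.** *Let $\varphi$ be a CTL\*(EB) formula.*

1. *If $M$ is deterministic, then $\mathrm{ht}(M,\varphi)\le\omega$.*
2. *If $M$ is finitely branching and $\varphi$ is a recurrence formula, then $\mathrm{ht}(M,\varphi)\le\omega$.*
3. *If $\varphi$ is a safety formula, then $\mathrm{ht}(M,\varphi)=0$.*

*Proof.* We use standard monitors and (C).

(1) A committed node has at most one successor. If it is ranked, the unique maximal path from it visits accepting nodes finitely often. So its rank is finite.

(2) Choose $D$ with priorities in $\{0,1\}$. Then all committed nodes are accepting, so no infinite path starts in a ranked committed node. By König's lemma the lengths of the paths from such a node are bounded. So its rank is finite.

(3) Choose $D$ with priorities in $\{0,1\}$ such that the states of priority 1 are closed under $\delta$. Every committed node is then accepting and has a successor. So no committed node is ranked. ∎

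## 3 Derivation Rules for the Full Logic

### 3.1 Sound Derivation Rules

The first two rules deal with initial states and with propositional temporal reasoning:
$$\mathrm{INIT}:\ \frac{\models\mathit{init}\to\alpha}{M\vdash\alpha}\qquad\qquad\mathrm{PROP}:\ \frac{M\vdash\varphi_1\quad\cdots\quad M\vdash\varphi_k}{M\vdash\varphi}$$
In INIT, $\alpha$ is a state formula. In PROP, the formula $\mathbf A\varphi_1\wedge\dots\wedge\mathbf A\varphi_k\to\varphi$ must result from a valid propositional CTL\* formula by substituting state formulae for propositions. Valid means true on all paths of all total Kripke structures, which is decidable [9].

The other two rules use variant formulae. Let $\alpha$ be a state formula, $\psi$ an LTL(EB) formula and $B=(Q,Q_0,\Delta,F,\lambda)$ a monitor for $\psi$. Put $f_q=1$ for $q\in F$ and $f_q=0$ otherwise.

Given $m\ge1$, state formulae $\iota_{q,i}$ and variants $t_{q,i}$ for $q\in Q$ and $i<m$, let $\mathrm{var}_\forall$ be the conjunction of
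$$\alpha\wedge\lambda_q\to\bigvee_{i<m}\iota_{q,i}\tag{A1}$$
for $q\in Q_0$, and
$$\iota_{q,i}\wedge\mathit{step}\wedge\lambda_r'\to\bigvee_{j<i}\iota'_{r,j}\ \vee\ \big(\iota'_{r,i}\wedge t'_{r,i}+f_q\le t_{q,i}\big)\tag{A2}$$
for $(q,r)\in\Delta$ and $i<m$.

Given state formulae $\kappa_q$ and variants $t_q$ for $q\in Q$, let $\mathrm{var}_\exists$ be the conjunction of
$$\alpha\to\bigvee_{q\in Q_0}\kappa_q\tag{E1}$$
and, for $q\in Q$,
$$\kappa_q\to\lambda_q\wedge\exists\bar v'\Big(\mathit{step}\wedge\bigvee_{r:\,(q,r)\in\Delta}\big(\kappa'_r\wedge(f_q=1\vee t'_r<t_q)\big)\Big).\tag{E2}$$

The rules are
$$\mathrm{ALL}:\ \frac{\models\mathrm{var}_\forall}{M\vdash\square(\alpha\to\psi)}\qquad\qquad\mathrm{SOME}:\ \frac{\models\mathrm{var}_\exists}{M\vdash\square(\alpha\to\neg\mathbf A\psi)}$$
The system $\mathfrak R$ consists of INIT, PROP, ALL and SOME.

**Lemma 3.** *If $M\vdash\varphi$, then $M\models\varphi$.*

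*Proof.* INIT is clear. For PROP regard $M$ as a Kripke structure. If $M\models\varphi_i$, then every trace satisfies $\mathbf A\varphi_i$. So if all premises are valid for $M$, every trace satisfies $\varphi$.

For ALL suppose that a path $S_0,S_1,\dots$ with $S_0\models\alpha$ violates $\psi$, and let $q_0,q_1,\dots$ be an accepting run on it. By (A1) and (A2) there are $i_0\ge i_1\ge\cdots$ with $S_k\models\iota_{q_k,i_k}$ such that $i_{k+1}=i_k$ implies
$$t_{q_{k+1},i_{k+1}}(S_{k+1})+f_{q_k}\le t_{q_k,i_k}(S_k).$$
The $i_k$ are eventually constant. From then on we have a non-increasing sequence in $\mathbb N$ that decreases infinitely often, which is impossible.

For SOME let $S_0\models\alpha$. By (E1) and (E2) there are a path $S_0,S_1,\dots$ and a run $q_0,q_1,\dots$ on it such that $t_{q_{k+1}}(S_{k+1})<t_{q_k}(S_k)$ whenever $q_k\notin F$. This run must visit $F$ infinitely often, so the path violates $\psi$. ∎

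The familiar Event-B rules are special cases.

**Lemma 4.** *Let $\alpha,\beta$ be state formulae and $t$ a variant.*

1. *If $\models\alpha\wedge\mathit{step}\to\beta'$, then $M\vdash\square(\alpha\to\bigcirc\beta)$.*
2. *If $\models\mathit{init}\to\alpha$ and $\models\alpha\wedge\mathit{step}\to\alpha'$, then $M\vdash\square\alpha$.*
3. *If $\models\alpha\wedge\mathit{step}\to t'<t$, then $M\vdash\square\lozenge\neg\alpha$.*
4. *If $\models\mathit{step}\to t'\le t$ and $\models\neg\alpha\wedge\mathit{step}\to t'<t$, then $M\vdash\lozenge\square\alpha$.*

*Proof.* We apply ALL with $m=1$.

For (1) take the monitor for $\bigcirc\beta$ that is a chain of three states labelled $\mathbf{true}$, $\neg\beta$, $\mathbf{true}$. The first is initial, and the last is accepting and has a loop. Use the invariants $\alpha,\mathbf{false},\mathbf{false}$ and constant variants. Claim (2) follows from (1), INIT and PROP.

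For (3) take the monitor for $\lozenge\neg\alpha$ with a single state, which is labelled $\alpha$, is initial and accepting, and has a loop. For (4) take the monitor for $\lozenge\square\alpha$ with two initial states labelled $\alpha$ and $\neg\alpha$, the second one accepting, and all four transitions. In both cases use the precondition $\mathbf{true}$, the labels as invariants and the variant $t$, and finish with PROP. ∎

The variant terms in [10] are compared by inclusion of their transitive closures. Taking the cardinality of the transitive closure turns them into variants in our sense. On machines without deadlocks, the formulae $\mathrm{conv}(\alpha)$ and $\mathrm{div}(\alpha)$ of [10] mean $\square\lozenge\neg\alpha$ and $\lozenge\square\alpha$. On such machines, (3) and (4) therefore give the rules CONV and DIV of that paper, and its other temporal rules follow from (1), (2) and PROP.

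### 3.2 Completeness below $\omega^2$

We first treat a single linear time formula. The ranked nodes supply the premise of ALL, and the unranked nodes supply that of SOME.

**Lemma 5.** *Let $B$ be a monitor for an LTL(EB) formula $\psi$, let $\xi$ be a state formula, and let $Z$ be the set of unranked nodes of $G=G(M,\xi,B)$. If $Z$ is definable, write $\beta$ for the state formula $\bigvee_{q\in Q_0}(\bar v,q)\in Z$.*

1. *If $Z$ is definable, then $M\vdash\square(\beta\to\neg\mathbf A\psi)$ and $M\models\square(\xi\wedge\neg\beta\to\psi)$.*
2. *If $G$ has height below $\omega^2$, then $Z$ is definable and $M\vdash\square(\xi\wedge\neg\beta\to\psi)$.*

*Proof.* (1) From each node of $Z$ there is a path that visits accepting nodes infinitely often, and this path stays in $Z$. Let $\kappa_q$ say that $(\bar v,q)\in Z$. Let $t_q$ be the length of a shortest path in $Z$ from $(\bar v,q)$ to an accepting node, and 0 if $(\bar v,q)\notin Z$. Every node of $Z$ has a successor in $Z$, and every non-accepting one has a successor in $Z$ with smaller distance. So (E2) holds. Condition (E1) holds with precondition $\beta$, and SOME gives the first claim.

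If $S\models\xi\wedge\neg\beta$, then all start nodes $(S,q)$ are ranked. So no path from $S$ has an accepting run, which is the second claim.

(2) Choose $m\ge1$ such that the height is below $\omega\cdot m$. Then $Z$ consists of the nodes outside $W_m$ and is definable by Lemma 1. For $i<m$ let $\iota_{q,i}$ say that $(\bar v,q)\in W_{i+1}\setminus W_i$. Let $t_{q,i}$ be the number $k$ with $\rho(\bar v,q)=\omega\cdot i+k$, and 0 if there is none. These are definable by Lemma 1.

Condition (A1) holds with precondition $\xi\wedge\neg\beta$, because the start nodes in question are ranked. Condition (A2) says that $\rho$ is a measure on the ranked nodes. So ALL applies. ∎

**Theorem 6.** *Let $M$ be a machine and $\varphi$ a CTL\*(EB) formula with $\mathrm{ht}(M,\varphi)<\omega^2$. Then $M\models\varphi$ iff $M\vdash\varphi$.*

*Proof.* One direction is Lemma 3. For the other, note first that $M\vdash\square\,\mathit{reach}$ by Lemma 4(2). By induction on the nesting of $\mathbf A$ we construct, for each subformula $\theta=\mathbf A\psi$ of $\varphi$, a state formula $\theta^\circ$ with
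$$M\vdash\square(\theta\leftrightarrow\theta^\circ).\tag{1}$$

Let $\psi^\circ$ result from $\psi$ by replacing each outermost subformula $\eta$ that begins with $\mathbf A$ by $\eta^\circ$. Choose a monitor $B$ for $\psi$ such that $G(M,\mathit{reach},B)$ has height below $\omega^2$. The same replacement in its labels gives a monitor $B^\circ$ for the LTL(EB) formula $\psi^\circ$. By the induction hypothesis and soundness, $\eta$ and $\eta^\circ$ agree on reachable states. Hence $G(M,\mathit{reach},B^\circ)=G(M,\mathit{reach},B)$, and Lemma 5 yields a state formula $\beta$ with
$$M\vdash\square(\beta\to\neg\mathbf A\psi^\circ)\qquad\text{and}\qquad M\vdash\square(\mathit{reach}\wedge\neg\beta\to\psi^\circ).\tag{2}$$

Put $\theta^\circ=\neg\beta$. Then (1) follows by PROP from (2), $\square\,\mathit{reach}$ and the formulae $\square(\eta\leftrightarrow\eta^\circ)$. To check the side condition, suppose that these premises hold on all paths from a state $S_0$ of some Kripke structure, and let $S$ be reachable from $S_0$. Every path from $S$ is a suffix of a path from $S_0$. So $\psi$ and $\psi^\circ$ agree on all paths from $S$, and $S$ satisfies $\mathbf A\psi^\circ$ iff it satisfies $\neg\beta$.

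Now assume $M\models\varphi$. Define $\varphi^\circ$ by the same replacement, so that $M\models\varphi^\circ$. Applying Lemma 5 as above, with $\mathit{init}$ in place of $\mathit{reach}$, we get a state formula $\beta$ with
$$M\vdash\square(\beta\to\neg\mathbf A\varphi^\circ)\qquad\text{and}\qquad M\vdash\square(\mathit{init}\wedge\neg\beta\to\varphi^\circ).$$
By the first judgement and soundness, no initial state satisfies $\beta$. So INIT gives $M\vdash\mathit{init}\wedge\neg\beta$. From this, the second judgement and (1), rule PROP gives $M\vdash\varphi$. ∎

Together with Lemma 2 this has the following consequence.

**Corollary 7.** *Without any refinement, $\mathfrak R$ is sound and complete*

1. *for CTL\*(EB) on deterministic machines,*
2. *for recurrence formulae, and hence for CTL(EB), on finitely branching machines, and*
3. *for safety formulae on all machines.*

### 3.3 Completeness up to Refinement

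We now show that refinement brings every valid LTL(EB) formula within the range of Theorem 6.

The idea is as follows. The refined machine runs a parity automaton for the formula. For each odd priority it predicts how often that priority will occur before a smaller one does. As long as the predictions are respected, they serve as variants. A wrong prediction would normally cause a deadlock and so change the set of traces. We therefore allow the machine to abandon its predictions at any moment, after which it must always move to the least successor. This fallback mode is deterministic, so its ranks are small as well. No trace is lost, because every trace that satisfies the formula can be followed with correct predictions.

**Lemma 8.** *From a machine $M$ and an LTL(EB) formula $\varphi$ one can compute a machine $M^\varphi$ with the following properties.*

1. *Every trace of $M^\varphi$ projects to a trace of $M$.*
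2. *Every trace of $M$ that satisfies $\varphi$ is the projection of a trace of $M^\varphi$.*
3. *If $M\models\varphi$, then $\mathrm{ht}(M^\varphi,\varphi)\le\omega\cdot2$.*

*Proof.* Let $D$ be a parity automaton for a skeleton of $\varphi$, and let $J$ be its set of odd priorities. Write $a(\bar v)$ for the letter of a state and $\mathit{next}(\bar v)$ for its least successor in $M$. Both functions are definable.

The variables of $M^\varphi$ are $\bar v$, $d$, $s$ and $z_j$ for $j\in J$. Initially $\mathit{init}(\bar v)$ holds, $d=d_0$, $s=1$, and the $z_j$ are arbitrary natural numbers. Each event $e_i$ of $M$, including *ext*, gives rise to two events.

- The event $e_i^1$ has the guard $G_i(\bar x,\bar v)\wedge s=1$, strengthened by $z_{\pi(d)}>0$ if $\pi(d)$ is odd. It updates $\bar v$ according to $P_i$, sets $d:=\delta(d,a(\bar v))$ and keeps $s=1$. It leaves $z_j$ unchanged for $j<\pi(d)$, decrements $z_j$ for $j=\pi(d)$, and chooses $z_j\in\mathbb N$ arbitrarily for $j>\pi(d)$.
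- The event $e_i^0$ has the guard $G_i(\bar x,\bar v)\wedge P_i(\bar x,\bar v,\mathit{next}(\bar v))$. It sets $\bar v:=\mathit{next}(\bar v)$, $d:=\delta(d,a(\bar v))$ and $s:=0$, and leaves the $z_j$ unchanged.

(1) In every reachable state some $e_i^0$ yields a successor. So all steps of a trace of $M^\varphi$ are made by the events above, and each of these steps projects to a step of $M$.

(2) Let $S_0,S_1,\dots$ be a trace satisfying $\varphi$, and put $d_{k+1}=\delta(d_k,a(S_k))$. Let $z_{j,k}$ be the number of positions $l\ge k$ such that $\pi(d_l)=j$ and $\pi(d_i)\ge j$ for all $k\le i\le l$. This number is finite, since otherwise the odd number $j$ would be the least priority occurring infinitely often.

If $j<\pi(d_k)$, then $z_{j,k+1}=z_{j,k}$. If $j=\pi(d_k)$, then $z_{j,k}=z_{j,k+1}+1$. So these values, together with $s=1$, form a trace of $M^\varphi$.

(3) Let $M\models\varphi$ and consider $G(M^\varphi,\mathit{init}^\varphi,B_D)$, where $\mathit{init}^\varphi$ defines the initial states of $M^\varphi$. By (1) we have $M^\varphi\models\varphi$, so all nodes are ranked. By induction along paths, the first component of the monitor state in a node equals the value of the variable $d$.

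A reachable state with $s=0$ has exactly one successor, again with $s=0$. As in Lemma 2(1), committed nodes with $s=0$ therefore have finite rank. For a node $x$ committed to $j$ put
$$h(x)=\begin{cases}\rho(x)&\text{if }s=0,\\ \omega+z_j&\text{if }s=1.\end{cases}$$

We check that $h$ is a measure on the committed nodes. On edges between nodes with $s=0$ it agrees with $\rho$. An edge from $s=1$ to $s=0$ lowers $h$ from an infinite value to a finite one. On an edge between nodes with $s=1$, the source satisfies $j\le\pi(d)$, since it is committed to $j$. So $z_j$ is unchanged or decremented, and it is decremented if the source is accepting.

Hence $\rho\le h<\omega\cdot2$ on all committed nodes, and (C) gives the claim. ∎

This yields our main result.

**Theorem 9.** *For every machine $M$ and every LTL(EB) formula $\varphi$ the following are equivalent.*

1. $M\models\varphi$.
2. *$M^\varphi$ is a conservative refinement of $M$, and $M^\varphi\vdash\varphi$.*
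3. *$M'\vdash\varphi$ holds for some conservative refinement $M'$ of $M$.*

*Proof.* If $M\models\varphi$, then by Lemma 8 the machine $M^\varphi$ is a conservative refinement of $M$ with $M^\varphi\models\varphi$ and $\mathrm{ht}(M^\varphi,\varphi)\le\omega\cdot2<\omega^2$. Theorem 6 gives $M^\varphi\vdash\varphi$. Clearly (2) implies (3). Finally, (3) implies (1) by Lemma 3, because every trace of $M$ is the projection of a trace of $M'$. ∎

Theorem 9 extends to branching time if the context may be enlarged as well. Let REF be the sound rule that infers $M\vdash\psi$ from $M'\vdash\psi$, where $M'$ is a conservative refinement of $M$ and $\psi$ is an LTL(EB) formula over the variables of $M$.

**Corollary 10.** *Let $\varphi$ be a CTL\*(EB) formula with $M\models\varphi$. Then $M\vdash\varphi$ is derivable in $\mathfrak R\cup\{\mathrm{REF}\}$ after the context has been extended by finitely many relations, which need not be definable in the original context.*

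*Proof.* Follow the proof of Theorem 6 with arbitrary monitors. At each use of Lemma 5, add the set $Z$ to the context. Lemma 5(1) gives the first of the two required judgements, and shows that the formula in the second is valid for $M$. That formula belongs to LTL(EB) over the extended context, so it is derivable by Theorem 9 and REF. ∎

## 4 The Limits of Completeness

In this section the context has no additional relations. We first fix a notion of calculus that does not depend on the shape of the rules.

A *first-order calculus* is a computably enumerable set $\mathcal C$ of triples $(M,\varphi,\vartheta)$, where $\vartheta$ is a first-order sentence. It *proves $\varphi$ for $M$* if $(M,\varphi,\vartheta)\in\mathcal C$ for some true $\vartheta$. It is *sound* if this implies $M\models\varphi$.

Every system whose derivations are finite and can be checked effectively, up to first-order obligations, is of this kind: take for $\vartheta$ the conjunction of the obligations in a derivation. In particular $\mathfrak R$ is a sound first-order calculus. Its propositional and automata-theoretic side conditions are decidable, and that a formula defines a variant is itself a first-order statement. The notion also covers systems with auxiliary variables or refinement steps, provided these are justified by first-order obligations.

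### 4.1 The Bound $\omega^2$

A *tree* is a non-empty prefix-closed set of finite sequences of natural numbers, with root $\varepsilon$. It is *well-founded* if it has no infinite branch. Its nodes then have ranks $\mathrm{rk}(\tau)=\sup\{\mathrm{rk}(\tau')+1\mid\tau'\text{ is a child of }\tau\}$, and the rank of the tree is $\mathrm{rk}(\varepsilon)$. An *index* of a tree is a program that decides membership in it.

**Lemma 11.** *From a sentence $\vartheta$ one can compute an index of a tree $T_\vartheta$ with the following properties. If $\vartheta$ is false, then $T_\vartheta$ has an infinite branch. If $\vartheta$ is true, then $T_\vartheta$ is well-founded of rank below $\omega^2$.*

*Proof.* We allow parameters from HF and assume that $\vartheta$ is in prenex form with $n$ quantifiers. We construct $T_\vartheta$ by recursion on $n$, with rank at most $\omega\cdot n$ if $\vartheta$ is true.

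For $n=0$ truth is decidable. Take $\{\varepsilon\}$ if $\vartheta$ is true, and the tree of all sequences otherwise.

For $n>0$ let $\vartheta$ be $\forall x\,\eta(x)$ or $\exists x\,\eta(x)$, and put $T_j=T_{\eta(o_j)}$. In the universal case, attach all $T_j$ to a new root. If $\vartheta$ is false, some $T_j$ has an infinite branch. Otherwise the rank is at most $\omega\cdot(n-1)+1$.

In the existential case we descend through all $T_j$ simultaneously, entering $T_j$ at step $j$. The nodes of length $l$ are the sequences $c_0\dots c_{l-1}$ in which $c_i$ codes a tuple $(c_{i,0},\dots,c_{i,i})$ and, for each $j<l$, the *column* $c_{j,j}\dots c_{l-1,j}$ lies in $T_j$. If $\vartheta$ is false, every $T_j$ has an infinite branch, and these combine to an infinite branch of $T_\vartheta$.

If $\eta(o_j)$ is true, map each node of length at least $j$ to its $j$-th column, which is empty for length $j$. This map sends children to children in the well-founded tree $T_j$. So $T_\vartheta$ is well-founded, and its nodes of length $j$ have rank at most $\omega\cdot(n-1)$. Its root then has rank at most $\omega\cdot(n-1)+j$.

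All these constructions are uniformly computable. ∎

**Lemma 12.** *Let $\mathcal C$ be a sound first-order calculus, $\varphi$ a formula and $(M_e)_{e\in\mathbb N}$ a computable sequence of machines. Suppose that whenever $e$ is an index of a tree, $M_e\models\varphi$ holds iff that tree is well-founded. Then there is an index $e$ of a well-founded tree of rank at most $\omega^2$ such that $\mathcal C$ does not prove $\varphi$ for $M_e$.*

*Proof.* Uniformly in $e$ we can compute a list $\vartheta_{e,0},\vartheta_{e,1},\dots$ of the sentences $\vartheta$ with $(M_e,\varphi,\vartheta)\in\mathcal C$, padded with a fixed false sentence. Let $T^e$ result from attaching all trees $T_{\neg\vartheta_{e,j}}$ to a new root. An index of $T^e$ is computable from $e$. By the recursion theorem [22], some $e$ is itself an index of $T^e$.

If $\mathcal C$ proved $\varphi$ for $M_e$, some $\vartheta_{e,j}$ would be true. Then $T^e$ would have an infinite branch, and so $M_e\not\models\varphi$, contradicting soundness. Thus all $\vartheta_{e,j}$ are false. By Lemma 11 every subtree below the root is well-founded of rank below $\omega^2$. So $T^e$ is well-founded of rank at most $\omega^2$. ∎

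**Theorem 13.** *For every sound first-order calculus $\mathcal C$ there are a machine $M$ and a formula $\varphi$ with $M\models\varphi$ and $\mathrm{ht}(M,\varphi)=\omega^2$ such that $\mathcal C$ does not prove $\varphi$ for $M$. One may require either of the following, with $\alpha$ a state formula:*

1. $\varphi=\lozenge\alpha$;
2. *$\varphi=\lozenge\square\alpha$, and $M$ has one initial state and at most two successors per reachable state.*

*Proof.* The union of two sound first-order calculi is again one, so we may assume that $\mathcal C$ contains $\mathfrak R$. By Theorem 6 it then suffices to find an unproved valid formula of height at most $\omega^2$. In the machines below, "$\tau\in T$" stands for the first-order formula saying that program $e$ accepts $\tau$.

(1) The states of $M_e$ are finite sequences and a sink, and $\alpha$ holds only in the sink. The machine starts in $\varepsilon$. From $\tau$ it moves to any child of $\tau$ in $T$, or to the sink, where it stays. If $e$ is an index of a tree $T$, then $M_e\models\lozenge\alpha$ iff $T$ is well-founded.

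Choose $e$ by Lemma 12. For the one-state monitor labelled $\neg\alpha$, the product graph is $T$ with all nodes accepting. Its height is $\mathrm{rk}(\varepsilon)\le\omega^2$.

(2) We replace the choice of a child by counting, as in [13]. The machine $N_e$ has states $(\tau,c)$ with $c\in\mathbb N$ and starts in $(\varepsilon,1)$. From $(\tau,c)$ it may move to $(\tau,c+1)$. If $c>0$ and the extension $\tau'$ of $\tau$ by $c-1$ lies in $T$, it may also move to $(\tau',0)$. Let $\alpha$ be $c>0$. A trace violates $\lozenge\square\alpha$ iff it descends in $T$ infinitely often. So $N_e\models\lozenge\square\alpha$ iff $T$ is well-founded.

Choose $e$ by Lemma 12. For the two-state monitor of Lemma 4(4), the product graph is the graph of reachable states, and the accepting nodes are those with $c=0$. The function given by $h(\tau,c)=\mathrm{rk}(\tau)$ for $c>0$ and $h(\tau,0)=\mathrm{rk}(\tau)+1$ is a measure. Since $(\varepsilon,0)$ is not reachable, all its values are at most $\mathrm{rk}(\varepsilon)\le\omega^2$. ∎

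Both machines satisfy $\lozenge\square\alpha$, so they are tail-homogeneous for $\alpha$ and $\neg\alpha$ in the sense of [10]. Tail-homogeneity therefore does not remove the need for refinement. The theorem also shows that the conservativity in Theorem 9 cannot always be certified by effectively generated first-order obligations. Otherwise LTL(EB) would have a sound and complete first-order calculus.

### 4.2 The Largest Complete Fragments

An *instance* of a propositional LTL formula $\chi$ results from substituting state formulae for its propositions. A calculus is *complete for $\chi$* on a class of machines if, for each machine in the class, it proves all instances of $\chi$ that are valid for that machine.

We use a theorem of Landweber [17]. A *loop* of a deterministic parity automaton is the set of states on a non-empty closed walk that is reachable from the initial state. A loop is accepting if its least priority is even, and rejecting otherwise. The theorem says that if no deterministic Büchi automaton accepts the same language, then there are loops $C_0\subseteq C_1$ with $C_0$ accepting and $C_1$ rejecting.

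**Theorem 14.** *Let $\chi$ be a propositional LTL formula.*

1. *Some sound first-order calculus is complete for $\chi$ on all machines iff $\chi$ is a safety property.*
2. *Some sound first-order calculus is complete for $\chi$ on all finitely branching machines iff $\chi$ is a recurrence property.*

*In both cases, if any such calculus exists, then $\mathfrak R$ is one.*

*Proof.* The positive claims follow from Corollary 7. For the converses we build machines that *emit* a word by holding its current letter in a variable. Let $\varphi$ be the instance of $\chi$ in which $p$ is replaced by "$p$ belongs to the current letter". By Lemma 12 it suffices to give a computable sequence of machines $M_e$ in the relevant class such that, for each index $e$ of a tree $T$, we have $M_e\models\varphi$ iff $T$ is well-founded. Let $D$ be a parity automaton for $\chi$.

(1) Let $\chi$ not be a safety property. Consider the words that violate $\chi$ although each of their prefixes extends to a model. They form a non-empty $\omega$-regular set, which contains a word $uv^\omega$. Replacing $u$ by some $uv^i$ and $v$ by some power of $v$, we may assume that both are non-empty and that $D$ is in the same state after $u$ and after $uv$. Since $u$ extends to a model, there is an ultimately periodic word $w$ such that $uw$ is a model. Then every $uv^kw$ is a model.

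The machine $M_e$ stores a node of $T$, initially the root, and first emits $u$. Then it repeatedly makes a choice. Either it moves to a child in $T$ and emits $v$, or it emits $w$ and makes no further choice. Its traces emit the words $uv^kw$, and also $uv^\omega$ exactly if $T$ has an infinite branch.

(2) Let $\chi$ not be a recurrence property. Take loops $C_0\subseteq C_1$ as in Landweber's theorem and a state $d\in C_0$. Let $u$ lead from $d_0$ to $d$. For $i=0,1$ let $v_i$ be a non-empty word that leads from $d$ to $d$ and visits exactly $C_i$. Then $uv_{i_0}v_{i_1}\cdots$ is a model iff only finitely many $i_k$ equal 1.

The machine $M_e$ emits $u$ and then simulates the machine $N_e$ from Theorem 13. It emits $v_0$ for each simulated state with $c>0$, and $v_1$ for each one with $c=0$. It is finitely branching, and it satisfies $\varphi$ iff $T$ is well-founded. ∎

### 4.3 The Bound $\omega\cdot2$

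The refinement in Lemma 8 spends one copy of $\omega$ on predictions and one on the fallback mode. We show that both are needed.

We use Kleene's theorem that some computable tree $U$ has an infinite branch but no arithmetical one [22, Chapter 16]. The machine below descends in $U$, and the later it leaves $U$, the more often it violates $\alpha$. A conservative refinement must be able to follow an infinite branch. But it is definable, so it must also be able to leave the tree after any finite part of that branch.

**Theorem 15.** *There are a machine $K$ and a state formula $\alpha$ with $K\models\lozenge\square\alpha$ such that $\mathrm{ht}(K',\lozenge\square\alpha)\ge\omega\cdot2$ for every conservative refinement $K'$ of $K$.*

*Proof.* The machine $K$ emits bits in a variable $y$, and $\alpha$ is $y=0$. For $l\ge1$ let $b_l$ be the word $10^{l!}$. The machine has three phases.

1. It emits an arbitrary non-empty finite word, which is chosen in the initial state.
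2. It holds a node of $U$, beginning with the root, and emits 0 in each state. In each step it either moves to a child in $U$ or enters phase 3.
3. If phase 2 lasted for $l$ states, it emits $0^{l!-l}\,(b_l)^l\,0^\omega$.

Every trace emits only finitely many 1s, so $K\models\lozenge\square\alpha$.

Let $K'$ be a conservative refinement of $K$, and let $B$ be a monitor for $\lozenge\square\alpha$ with $n$ states. As $\alpha$ is atomic, the labels of $B$ depend only on the emitted bit. So $B$ acts as a Büchi automaton for the words with infinitely many 1s. Let $G$ be the product graph of $K'$ and $B$ over the initial states of $K'$. All its nodes are ranked, because $K'\models\lozenge\square\alpha$.

Fix an accepting run of $B$ on $(b_{n+1})^\omega$, and cut it into segments $r_0,r_1,\dots$, one for each block. Let $g(k)$ be the number of $i<k$ such that $r_i$ contains an accepting state. Then $g(k)$ tends to infinity.

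In each segment, some state occurs at two positions that read 0 and have distance at most $n$. For $l>n$ this distance divides $l!-(n+1)!$. By repeating the cycle between these positions, $r_i$ can be stretched to a segment over $b_l$ with the same first state, last state and set of states.

Fix $k>n$. Take the trace of $K$ that emits $(b_k)^k1$ in phase 1 and then follows an infinite branch of $U$ forever. It is the projection of a trace $\sigma$ of $K'$. Let $S$ be the state of $\sigma$ at the position of the last 1.

Given $N>n$, follow $\sigma$ until phase 2 has lasted for $N$ states, and from then on always take the least successor in $K'$. The result $\sigma_N$ is a trace of $K'$, so it projects to a trace of $K$. It is arithmetical, because its prefix is finite and the successor relation of $K'$ is definable. If it stayed in phase 2 forever, it would give an arithmetical infinite branch of $U$. Therefore its phase 2 lasts for some finite number $l\ge N$ of states, and $\sigma_N$ emits
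$$(b_k)^k\,(b_l)^{l+1}\,0^\omega.$$

Stretch $r_0,\dots,r_{k-1}$ to $b_k$, in the same way for all $N$, and stretch $r_k,\dots,r_{k+l}$ to $b_l$. Together with $\sigma_N$ this gives a finite path in $G$. It begins in a start node $x_0$ and passes through the node $x$ formed by $S$ and the first state of $r_k$. The part up to $x$ does not depend on $N$.

From $x$ on, the path visits accepting nodes at least $g(k+l+1)-g(k)$ times. This number is unbounded as $N$ grows, so $\rho(x)\ge\omega$. Before $x$, the path visits accepting nodes at least $g(k)$ times, so $\rho(x_0)\ge\omega+g(k)$. Since $k>n$ was arbitrary, $G$ has height at least $\omega\cdot2$. ∎

**Corollary 16.** *Let $K$ and $\alpha$ be as in Theorem 15. No conservative refinement of $K$ has a function from its reachable states to $\mathbb N$ that never increases in a step and decreases in every step from a state violating $\alpha$.*

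*Proof.* Such a function would be a measure on the product with the two-state monitor of Lemma 4(4). The height would then be at most $\omega$. ∎

Lemma 4 of [10] asserts that whenever $\mathrm{div}(\alpha)$ holds, some conservative refinement has a variant term for the rule DIV. The cardinality of the transitive closure of that term would be a function of the kind just excluded. So that lemma fails for first-order machines over HF with unbounded non-determinism. Its proof uses that the values taken in states violating $\alpha$ form a finite set, which is true for each trace but need not be true for all traces together. Lemma 8 provides a replacement, and it applies to every LTL(EB) formula.

## 5 Conclusion

Relative to first-order truth over the hereditarily finite sets, four rules with variants in $\mathbb N$ are complete for all of LTL(EB) on all machines, up to a computable conservative refinement. The height explains what the refinement contributes. Below $\omega^2$ the required variants are already definable in the given machine, also for branching time. At $\omega^2$ every sound first-order calculus is incomplete. Refinement lowers the height of every valid linear time formula to at most $\omega\cdot2$, and in general no further.

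The results have limits. The variants of Lemma 1 quantify over encoded paths and will rarely be the ones a user would write. Preservation of traces remains a semantic condition, necessarily so by Theorem 13. For CTL\*(EB) at height $\omega^2$ or above, our completeness result uses an extension of the context as well as refinement.

Two questions remain open. The first is which CTL\* schemata have a complete first-order calculus, since Theorem 14 covers only LTL. The second is whether a bound like $\omega\cdot2$ persists when first-order quantifiers may have temporal operators in their scope.
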